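\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\welfprob}{\textsc{MaxWelfareMinHazing}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Goal Sequences in Repeated Games with Restarts:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a repeated game with restarts, a player can escape punishment by finding a new partner, so cooperation may have to be preceded by a costly hazing period. For finite two-player games with pure actions and fixed roles, Fleischmann, Fragkia, and Berker [IJCAI '25] characterized, up to a boundary case, the cycles of action pairs that can eventually be repeated forever in equilibrium. Their proof goes through a stability criterion for the limit in which the discount factor tends to one. We give a short, self-contained proof that works at a fixed discount factor. Both directions follow from one telescoping identity, which also gives an explicit sufficient condition on the hazing length and the discount factor. The argument settles the boundary case when a single sequence must be stable for all sufficiently large discount factors. We also shorten the analysis of their pseudo-polynomial time algorithm for goals of maximum social welfare.
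\end{abstract}

\section{Introduction}

A player who can walk away is hard to punish. Take the prisoner's dilemma in Table~\ref{tab:pd}, repeated with discount factor $\beta$, and suppose that either player may leave after any round and begin again with a stranger. The plan $(C,C),(C,C),\dots$ collapses, because a player who always defects and leaves collects $6$ per round in place of $4$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $C$ & $D$\\ \hline
$C$ & $4,4$ & $0,6$\\ \hline
$D$ & $6,0$ & $1,1$\\ \hline
\end{tabular}
\caption{A prisoner's dilemma}
\label{tab:pd}
\end{table}

The remedy is to make beginnings costly. Under the plan $(D,D),(C,C),(C,C),\dots$, a defector gains $2$ now and loses $3$ in the next round, when she must sit through $(D,D)$ again. This plan is an equilibrium exactly when $\beta\ge 2/3$. Its costly prefix is called the \emph{hazing period}, and the block that repeats afterwards is the \emph{goal sequence}.

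\citet{ffb} determined, up to a boundary case, which goal sequences can be sustained in an arbitrary finite two-player game. In that generality the accounting is less transparent: payoffs fluctuate along the goal sequence, and each round carries a different power of $\beta$. They remove these powers by letting $\beta\to1$. We ask:

\begin{center}
\emph{Can the characterization be proved directly, at a fixed discount factor?}
\end{center}

It can. Write $p_t$ for a player's planned payoff in round $t$, $d_t$ for her best-response payoff in that round, and $V_t$ for her discounted average payoff from round $t$ onward. She has no profitable deviation in round $k$ exactly when
\[
p_0+\dots+p_{k-1}+d_k\;\le\;V_0+\dots+V_k .
\]
This equivalence holds for every $\beta\in(0,1)$, although neither sum has weights. With it, sufficiency becomes a count of terms. Necessity follows by averaging over one period of the goal sequence.

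\subsection{Related Work}

The classical Folk theorems \citep{friedman,fm} concern partners who cannot separate. Writing incentive constraints in terms of continuation values is standard in that theory; see \citet{abreu} and \citet{ms}.

When partners can separate, the punishment is a new match. \citet{cm} and \citet{fo} show how initial gifts or rounds of trust-building make this punishment effective. The principle that a partnership must remain at least as valuable as a new match is familiar from this literature, and it underlies our proof of necessity. \citet{ii} prove a Folk theorem for the related notion of path-protecting strategies. \citet{rlt} study replicator dynamics for the prisoner's dilemma with restarts.

The model we use was introduced for symmetric games and strategies by \citet{bc}, and extended to the asymmetric setting by \citet{ffb}. Our subject is the following result. (Theorem numbers refer to the arXiv version of their paper.)

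\begin{theorem}[Informal version of Theorem 12 of \citealp{ffb}]\label{thm:informal}
Fix a finite two-player game and a goal sequence.
\begin{enumerate}
\item If some action pair holds both players' best-response payoffs strictly below their average payoffs in the goal sequence, then hazing with that pair for long enough sustains the goal, provided that the players are sufficiently patient.
\item If every action pair offers some player a best-response payoff strictly above her average payoff in the goal sequence, then the goal cannot be sustained at any discount factor.
\end{enumerate}
\end{theorem}

The only earlier proof we know is the original one. Its first part uses the sufficiency half of a criterion for stability as $\beta\to1$ \citep[Theorem~17]{ffb}, which extends \citet[Proposition~3]{bc}. That criterion is obtained by summing the periodic tail in closed form and applying L'H\^opital's rule. It is then checked in every round by splitting the history into complete and incomplete periods. We keep their hazing sequence and essentially their choice of its length, but need none of these steps. In particular, we need no argument that one $\beta$ serves infinitely many limiting inequalities.

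For the second part, the original proof compares a first-round deviation with the average payoff of the goal sequence. One must also know that the whole plan, including its prefix, is worth no more than that average. Our averaging step supplies this fact.

The telescoping we use is a routine manipulation of the recursion for discounted values. Our contribution is the observation that it can replace the limit criterion and prove both parts.

\subsection{Motivating Examples}\label{sec:examples}

Two examples clarify what the theorem does and does not say.

\paragraph{The hazing length is chosen before the discount factor.}
Suppose the players haze for $T$ rounds with a pair that is not a one-shot Nash equilibrium. If $\beta$ is fixed and $T\to\infty$, the discounted average payoff of the plan tends to the payoff of that pair. Eventually some player prefers to deviate in the first round of every match. Thus the patience required in Theorem~\ref{thm:informal} must in general depend on $T$.

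\paragraph{Some goals lie on the boundary.}
In Table~\ref{tab:pd}, playing $(D,D)$ forever is an equilibrium for every $\beta$. Its best-response payoffs equal its average payoffs, so neither part of Theorem~\ref{thm:informal} applies. Corollary~\ref{cor:boundary} covers such goals. The example also shows that the strict inequalities in \citet[Theorem~17]{ffb} are not necessary for stability, since here they read $0>0$.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:eq} rewrites stability using continuation values. Section~\ref{sec:exist} states the main theorem and its boundary case. Section~\ref{sec:alg}, which is independent of these results, revisits the algorithm of \citet{ffb}. Section~\ref{sec:future} lists two questions. Complete proofs are in Appendix~\ref{app:proofs}; they use no result from the papers above.

\section{Preliminaries}\label{sec:prelim}

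A game $\Gamma=(p^{(1)},p^{(2)},A)$ has a finite set of action pairs $A=A^{(1)}\times A^{(2)}$ and payoff functions $p^{(i)}:A\to\Z$. Integrality matters only in Section~\ref{sec:alg}. Rounds are indexed by $\N=\{0,1,\dots\}$, and $\beta\in(0,1)$.
\begin{itemize}
\item We write $\kappa$ for the largest payoff in $\Gamma$ minus the smallest.
\item The \emph{deviation payoff} $d^{(i)}_a$ is the most that player $i$ can earn against her opponent's action in $a\in A$. In particular, $d^{(i)}_a\ge p^{(i)}(a)$.
\item A sequence $\sigma\in A^{\N}$ has \emph{goal sequence} $\gamma=(\gamma_1,\dots,\gamma_r)\in A^r$ if it consists of a finite \emph{hazing period} followed by $\gamma$ repeated forever. We write $a^T\gamma^\infty$ when the hazing period consists of $T$ copies of $a$.
\item The \emph{goal value} of player $i$ is $v^{(i)}_\gamma=\frac1r\sum_{j=1}^r p^{(i)}(\gamma_j)$.
\end{itemize}
Once $\sigma$ and a player $i$ are fixed, we abbreviate $p_t=p^{(i)}(\sigma_t)$, $d_t=d^{(i)}_{\sigma_t}$, and $v=v^{(i)}_\gamma$.

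\section{Equilibrium Sequences}\label{sec:eq}

A player who deviates or leaves in round $k$ starts $\sigma$ afresh in the next round, in the same role.

\begin{definition}[Stable sequence; \citealp{ffb}, Definition 2]
A sequence $\sigma$ is \emph{stable} for $\beta$ if, for each player and each $k\in\N$,
\begin{equation}\label{eq:def}
\sum_{t<k}\beta^tp_t+\beta^kd_k+\beta^{k+1}\sum_{t\ge0}\beta^tp_t\;\le\;\sum_{t\ge0}\beta^tp_t .
\end{equation}
\end{definition}

\begin{definition}[Continuation value]
A player's \emph{continuation value} in round $k$ is the weighted average $V_k=(1-\beta)\sum_{t\ge0}\beta^tp_{k+t}$.
\end{definition}

\begin{restatable}{lemma}{lemtelescope}\label{lem:telescope}
Fix $\sigma$, $\beta$, and a player.
\begin{enumerate}
\item For each $k$, inequality \eqref{eq:def} is equivalent to each of
\begin{gather}
(1-\beta)d_k+\beta V_0\le V_k, \label{eq:local}\\
\sum_{t<k}(V_t-p_t)+(V_k-d_k)\ge0. \label{eq:sum}
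\end{gather}
\item If $\sigma$ has a hazing period of length $T$ and goal sequence $\gamma\in A^r$, then the mean of $V_T,\dots,V_{T+r-1}$ is $v$.
\end{enumerate}
\end{restatable}

\noindent\emph{Proof Sketch.} Cancelling the rounds before $k$ gives \eqref{eq:local}. For the rest, sum the identity $(1-\beta)(V_t-p_t)=\beta(V_{t+1}-V_t)$, first over $t<k$ and then over one period.

\medskip
\citet{bc} and \citet{ffb} measure the hazing in round $t$ by $v-p_t$. Measuring it by $V_t-p_t$ is what makes \eqref{eq:sum} exact at every discount factor.

\section{Existence Results}\label{sec:exist}

We now state Theorem 12 of \citet{ffb}, with an explicit condition in place of ``large enough.''

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $\Gamma$ be a game and $\gamma\in A^r$.
\begin{enumerate}
\item Suppose that $\delta:=\min_i\,(v^{(i)}_\gamma-d^{(i)}_a)$ is positive for some $a\in A$. Then $a^T\gamma^\infty$ is stable for $\beta$ whenever
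\[
T\bigl(\delta-(1-\beta^{T+r})\kappa\bigr)\ge r\kappa .
\]
In particular, for each $T>r\kappa/\delta$, it is stable for all sufficiently large $\beta<1$.
\item Suppose that every $a\in A$ has $d^{(i)}_a>v^{(i)}_\gamma$ for some player $i$. Then no sequence with goal sequence $\gamma$ is stable, for any $\beta\in(0,1)$.
\end{enumerate}
\end{restatable}

\noindent\emph{Proof Sketch.} For the first part, only the rounds $k<T+r$ need checking. In \eqref{eq:sum}, each hazing round contributes at least $\delta-(1-\beta^{T+r})\kappa$, and each of the at most $r$ other rounds contributes at least $-\kappa$. For the second part, \eqref{eq:local} gives $d_0\le V_0$ in round $0$, and $V_0\le v$ when averaged over a period.

\medskip
Examining equality in $d_0\le V_0\le v$ closes the gap between the two parts, provided that one sequence is required to be stable for all large $\beta$.

\begin{restatable}{corollary}{corboundary}\label{cor:boundary}
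There is a single sequence with goal sequence $\gamma\in A^r$ that is stable for all sufficiently large $\beta<1$ if and only if there is an $a\in A$ such that each player $i$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $d^{(i)}_a<v^{(i)}_\gamma$;
\item[(b)] $p^{(i)}(b)=d^{(i)}_b=v^{(i)}_\gamma$ for every $b\in\{a,\gamma_1,\dots,\gamma_r\}$.
\end{enumerate}
\end{restatable}

\section{Computing Minimum Hazing Sequences}\label{sec:alg}

The sequence in Theorem~\ref{thm:main} may haze more than necessary. \citet{ffb} formulate the search for a cheapest hazing period as follows. Inequalities between vectors, strict or weak, are required in both coordinates.

\begin{definition}[\welfprob]
Suppose each pair in $\gamma\in A^r$ maximizes $p^{(1)}+p^{(2)}$. Define the \emph{hazing costs} $h_b=v_\gamma-p(b)$ and \emph{thresholds} $\tau_b=d_b-v_\gamma$ for $b\in A$, and let
\[
\theta^{(i)}=\max_{1\le k\le r}\Bigl(\tau^{(i)}_{\gamma_k}-\sum_{j=1}^{k-1}h^{(i)}_{\gamma_j}\Bigr).
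\]
All these vectors lie in $(\frac1r\Z)^2$. A word $b_0,\dots,b_{\ell-1}$ over $A$, with partial sums $x_k=\sum_{j<k}h_{b_j}$, is \emph{feasible} if $x_k>\tau_{b_k}$ for all $k<\ell$ and $x_\ell>\theta$. Its \emph{cost} is $x^{(1)}_\ell+x^{(2)}_\ell$. Given $h$, $\tau$, $\theta$, and a positive bound $B\in\frac1r\Z$, the problem is to find a cheapest feasible word of cost at most $B$, if there is one.
\end{definition}

\begin{restatable}[\citealp{ffb}, Theorem 27]{theorem}{thmalg}\label{thm:alg}
With $n=|A|$, \welfprob{} can be solved in $O(nr^2B^2)$ arithmetic operations, using working space for $O(r^2B^2)$ numbers.
\end{restatable}

\noindent\emph{Proof Sketch.} The partial sums of a feasible word of cost at most $B$ never leave a triangle with $O(r^2B^2)$ lattice points. The problem is therefore one of reachability in a directed graph.

\medskip
The search is the one performed by their Algorithm 1; only its justification is shorter. We do not revisit their NP-hardness theorem, which is already a direct reduction from Unbounded Subset-Sum.

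\section{Directions for Future Work}\label{sec:future}

Corollary~\ref{cor:boundary} uses stability on an interval of discount factors. At a single $\beta$, gains and losses in the hazing period could cancel exactly. Which boundary goals can be sustained then?

A second question, raised by \citet{ffb}, is to extend the algorithm to goals that do not maximize welfare. The argument for Theorem~\ref{thm:alg} does not do this, since the partial sums may then leave the triangle and return.

\appendix

\section{Omitted proofs}\label{app:proofs}

The first two proofs below make up the entire proof of the main theorem.

\lemtelescope*
\begin{proof}
Subtracting $\sum_{t<k}\beta^tp_t$ from both sides of \eqref{eq:def} and multiplying by $(1-\beta)/\beta^k$ gives \eqref{eq:local}. Next, write the recursion $V_t=(1-\beta)p_t+\beta V_{t+1}$ as
\[
(1-\beta)(V_t-p_t)=\beta(V_{t+1}-V_t).
\]
Summing over $t<k$ shows that $1-\beta$ times the left side of \eqref{eq:sum} equals
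\[
\beta(V_k-V_0)+(1-\beta)(V_k-d_k)=V_k-\beta V_0-(1-\beta)d_k .
\]
So \eqref{eq:sum} is equivalent to \eqref{eq:local}. For the second part, sum instead over $T\le t<T+r$. Since $V_{T+r}=V_T$, the $V_t$ and the $p_t$ have the same mean over this range, namely $v$.
\end{proof}

\thmmain*
\begin{proof}
\emph{(Part 1.)} Fix a player and put $\varepsilon=(1-\beta^{T+r})\kappa$. We are given $T(\delta-\varepsilon)\ge r\kappa$, and $\kappa\ge\delta>0$, so $\delta>\varepsilon$. For $k\ge T$, inequality \eqref{eq:local} is the same in rounds $k$ and $k+r$. It therefore suffices to prove \eqref{eq:sum} for $k<T+r$.

By Lemma~\ref{lem:telescope}, $V_j\ge v$ for some $j$ with $T\le j<T+r$. For $t<T$, the average $V_t$ puts weight $\beta^{j-t}$ on $V_j$ and the remaining weight on payoffs, each at least $v-\kappa$. Hence, for $t<T$,
\[
V_t\ge v-(1-\beta^{j-t})\kappa\ge v-\varepsilon,
\qquad\text{while}\qquad p_t\le d_t\le v-\delta .
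\]
So each term of \eqref{eq:sum} with index below $T$ is at least $\delta-\varepsilon>0$. If $k<T$, these are all the terms. Otherwise there are $T$ of them and at most $r$ others. Each of the others is an average of payoffs minus a payoff, and so is at least $-\kappa$. The total is at least $T(\delta-\varepsilon)-r\kappa\ge0$.

\emph{(Part 2.)} Let $\sigma$ be stable for $\beta$ with goal sequence $\gamma$, and fix a player. Average \eqref{eq:local} over one period after the hazing period. Since $d_k\ge p_k$, Lemma~\ref{lem:telescope} gives $(1-\beta)v+\beta V_0\le v$, that is, $V_0\le v$. Together with \eqref{eq:local} for $k=0$, this yields
\begin{equation}\label{eq:squeeze}
d_0\le V_0\le v .
\end{equation}
This holds for both players, so $a=\sigma_0$ contradicts the hypothesis.
\end{proof}

\corboundary*
\begin{proof}
Given such an $a$, take $\sigma=a^T\gamma^\infty$ with $T$ large. The proof of Part 1 treats one player at a time. For a player satisfying (a), it applies with $\delta=v^{(i)}_\gamma-d^{(i)}_a$ and gives her constraints for all large $\beta$. For a player satisfying (b), we have $d_k=V_k=v$ for all $k$, so \eqref{eq:local} holds with equality.

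Conversely, let $\sigma$ have goal sequence $\gamma$ and be stable for all large $\beta$. Put $a=\sigma_0$, and consider a player for whom (a) fails. By \eqref{eq:squeeze}, $V_0=v$ for all large $\beta$. The power series $\sum_{t\ge0}(p_t-v)\beta^t$, which converges for $|\beta|<1$, thus vanishes on an interval. Hence $p_t=v$ for every $t$. Now every $V_k$ equals $v$, and \eqref{eq:local} gives $d_k\le v=p_k\le d_k$ for all $k$. This proves (b).
\end{proof}

\thmalg*
\begin{proof}
Let
\[
X=\bigl\{x\in(\tfrac1r\Z)^2 : x\ge0,\ x^{(1)}+x^{(2)}\le B\bigr\},
\qquad\text{so that}\qquad |X|\le(rB+1)^2 .
\]
Draw an edge labelled $b$ from $x$ to $x+h_b$ whenever both points lie in $X$ and $x>\tau_b$. A walk from $0$ to a point $x>\theta$ spells a feasible word of cost $x^{(1)}+x^{(2)}\le B$.

Conversely, every feasible word of cost at most $B$ traces such a walk. Its partial sums are nonnegative, because
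\[
x_{k+1}>\tau_{b_k}+h_{b_k}=d_{b_k}-p(b_k)\ge0 .
\]
Their coordinate sums never exceed the final cost, because maximum welfare gives $h_b^{(1)}+h_b^{(2)}\ge0$ for every $b$.

Run breadth-first search from $0$. Among the reached points $x>\theta$, choose one minimizing $x^{(1)}+x^{(2)}$ and return the labels on its path; if there is none, report this. The search tries $n$ labels and stores one parent and one label per point. It uses $O(n|X|)$ operations and $O(|X|)$ space, and $|X|=O(r^2B^2)$ since $rB\ge1$.
\end{proof}

\end{document}
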